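# A logarithmic price for interim looks: the Type I error of the studentized permutation test in group sequential designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a group sequential trial, critical values for Welch's statistic can be taken from its stage-wise permutation distribution instead of its multivariate normal limit. The resulting test is exact when both arms have the same distribution. We determine its one-sided Type I error when only the means agree. We assume a fixed allocation ratio, planned error spending and finite exponential moments. Except in our uniform upper bound, both distributions also have an absolutely continuous component.

Let $n$ be the sample size at the first look. Consider $K$ equally spaced looks with Pocock or O'Brien–Fleming boundaries over a fixed range of information, where $K\to\infty$ and $K$ is at most a small power of $n$. The normal-theory test then misses its level by $O(n^{-1/2})$. If the third central moments of the arms differ, the permutation test misses it by an amount of exact order $n^{-1/2}\log K$. Under the same condition, it is asymptotically strictly less accurate than the normal-theory test in every fixed balanced design that spends error at two or more looks.

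Over all designs, including those with infinitely many looks, its error is at most $Cn^{-1/2}(\log n)^{11}$. Finally, an explicit correction keeps exactness and, for a fixed design, reduces the error to order $n^{-1}$ up to logarithms.

## 1 Introduction

Group sequential designs allow a clinical trial to stop at an interim analysis. Their critical values usually come from the multivariate normal limit of the test statistics (Pocock, 1977; O'Brien and Fleming, 1979; Lan and DeMets, 1983). In small trials this limit can be inaccurate, and a natural concern is that the inaccuracy accumulates over the looks.

For a single analysis, studentized permutation tests are exact under equal distributions and asymptotically valid under equal means (Janssen, 1997; Chung and Romano, 2013). Xu, Mütze, Konietschke and Friede (2024) brought this idea to group sequential designs by permuting within stages. They proved first-order validity for a fixed number of looks. They also asked whether permutation is more accurate than the normal approximation, and studied that question by simulation.

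Existing theory does not settle it. For one look, Fogarty (2021) studied the order of the error and improved it by bootstrap prepivoting. For several looks, Aronowitz and Bartroff (2023) bounded the distance to the normal limit, with constants depending on the number of looks. Mathis and Waudby-Smith (2026) showed that normal-theory tests with Wang–Tsiatis boundaries are asymptotically valid uniformly in that number. Nagaev (1970) obtained the rate $n^{-1/2}$ for random walks crossing fixed Lipschitz boundaries. These sequential results concern non-random boundaries, whereas a permutation boundary is computed from the same data as the statistic. Li, Xu, Friede and Dong (2026) observed inflated error rates for a related permutation test with binary outcomes.

We show that this dependence between boundary and statistic reverses the expected comparison. Under the tail and smoothness conditions of Section 2, we obtain the leading error of both tests. For standard boundaries, the error coefficient of the normal approximation stays bounded as looks are added. That of the permutation test grows like $\log K$, with an explicit constant, whenever the third central moments differ. We also show that the growth is never worse than polylogarithmic in $n$, whatever the design. This bound rests on a stability result for error-spending boundaries that needs no regularity of the spending function. Finally, we remove the leading error without losing exactness.

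Section 2 sets up the classical test and some constants attached to a design. Section 3 describes the permutation test and states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the supplementary material.

## 2 Classical group sequential designs

Let $X_1,X_2,\ldots\sim F_1$ and $Y_1,Y_2,\ldots\sim F_2$ be independent observations from the treatment and control arms. Their means are $\mu_1,\mu_2$, their variances are $\sigma_1^2,\sigma_2^2$, and their third central moments are $\nu_1,\nu_2$. A fixed fraction $p\in(0,1)$ of each stage receives treatment, and $q=1-p$. Fix an integer $d$ such that $pd$ is an integer.

A *design* consists of cumulative total sample sizes $N_1<N_2<\cdots$, all multiples of $d$, and non-random cumulative levels $0=\alpha_0\le\alpha_1\le\cdots\le1/2$. It has $K\le\infty$ looks. Put $n=N_1$, $t_k=N_k/n$, $t_0=0$ and $\Delta_k=t_k-t_{k-1}$. Welch's statistic at look $k$ is

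$$S_k=\frac{\bar X_k-\bar Y_k}{(\widehat v_k/N_k)^{1/2}},\qquad \widehat v_k=\frac{\widehat\sigma_{1,k}^2}{p}+\frac{\widehat\sigma_{2,k}^2}{q}.$$

Undefined ratios are set to zero. We test $\mu_1=\mu_2$ against $\mu_1>\mu_2$ and use two conditions.

**(C1)** $\mu_1=\mu_2$, both variances are positive, and $Ee^{h|X_1|}+Ee^{h|Y_1|}<\infty$ for some $h>0$.

**(C2)** Both $F_1$ and $F_2$ have a non-zero absolutely continuous component.

Constants $C,c>0$ may depend on $F_1,F_2,p,d$. They do not depend on the design unless this is stated.

Let $Z_i$ be independent standard normal variables, and put

$$W_k=\sum_{i\le k}\Delta_i^{1/2}Z_i,\qquad \Psi_j(x)=\mathrm{pr}(W_k<x_k,\ k\le j).$$

The boundary $b$ solves $\Psi_j(b)=1-\alpha_j$ for all $j$. The classical test rejects at the first $k$ with $S_k\ge c_k=b_k/t_k^{1/2}$. We write $\Pi_j$ for its probability of rejecting by look $j$.

Suppose now that $K<\infty$ and the $\alpha_k$ are strictly increasing. Let $E_k$ denote expectation given $W_k=b_k$ and $W_i<b_i$ for all $i<k$. Let $m_k$ be the vector with entries $m_{ki}=E_kZ_i$, $i\le k$. Define

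$$a_k=\frac16\Big\{E_k\sum_{i\le k}(Z_i^2-1)-3c_k^2\Big\},\qquad \beta_k=\frac12\big(|m_k|^2-c_k^2\big),\qquad w_{jk}=\frac{\partial\Psi_j}{\partial x_k}(b).$$

With $w_k=w_{Kk}$, set

$$A=\sum_kw_ka_k,\qquad B=\sum_kw_k\beta_k,\qquad \rho=\sum_kw_k.$$

These numbers depend on the design alone. Remainders will be controlled by

$$\Gamma=\max\Big\{2,\ K,\ t_K,\ \max_k\Delta_k^{-1},\ \max_k(\alpha_k-\alpha_{k-1})^{-1}\Big\}.$$

## 3 The accuracy of the studentized permutation test

Permute the observations of each stage uniformly, independently across stages, and let $S_k^\tau$ be the recomputed statistic. Let $U_k$ be independent uniform variables, used only to break ties. Consider the rule that stops at the first $k$ with $S_k^\tau>c_k^\tau$, or with $S_k^\tau=c_k^\tau$ and $U_k\le u_k$. Choose $(c_k^\tau,u_k)$ recursively so that, given the data, this rule has stopped by look $k$ with probability $\alpha_k$. We take $c_k^\tau=\infty$ if $\alpha_k=\alpha_{k-1}$, and the smallest possible value otherwise.

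The permutation test applies this rule to the observed $S_k$. It is the test of Xu et al. (2024), with planned levels and randomized ties. Let $\Pi_j^\tau$ be its probability of rejecting by look $j$. The thresholds depend only on the unordered observations of each stage, so $\Pi_j^\tau=\alpha_j$ when $F_1=F_2$.

With $v=\sigma_1^2/p+\sigma_2^2/q$ and $\sigma_0^2=p\sigma_1^2+q\sigma_2^2$, define

$$\kappa=\frac{\nu_1/p^2-\nu_2/q^2}{v^{3/2}},\qquad \kappa^\tau=\frac{(q-p)(p\nu_1+q\nu_2)}{(pq)^{1/2}\sigma_0^3},\qquad \lambda=\frac{\nu_1-\nu_2}{\sigma_0^2v^{1/2}}.$$

The first two measure the skewness of the observed and of the permuted mean difference. The third measures the covariance between the mean difference and the pooled variance of a stage.

**Theorem 1.** *Assume (C1) and (C2). Let $K<\infty$ and let the $\alpha_k$ be strictly increasing. For every $j\le K$,*

$$\Pi_j=\alpha_j+n^{-1/2}\sum_{k\le j}w_{jk}\,\kappa a_k+r_j,$$

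$$\Pi_j^\tau=\alpha_j+n^{-1/2}\sum_{k\le j}w_{jk}\big\{(\kappa-\kappa^\tau)a_k-\lambda\beta_k\big\}+r_j^\tau,$$

*where $|r_j|+|r_j^\tau|\le C(\Gamma\log n)^{C_0}/n$ and $C_0$ is an absolute constant. If $K\ge2$, then $B>0$ and $A<B/3$.*

The term in $\beta_k$ has no fixed-sample counterpart, since $\beta_1=0$. In a balanced design, $\kappa^\tau=0$ and $\lambda=\kappa$. This gives the following comparison.

**Corollary 1.** *In the setting of Theorem 1, let $p=1/2$, $\nu_1\ne\nu_2$ and $K\ge2$. Keep the $t_k$ and $\alpha_k$ fixed. Then*

$$\lim_{n\to\infty}n^{1/2}|\Pi_K^\tau-\alpha_K|=|\kappa|(B-A)>|\kappa|\,|A|=\lim_{n\to\infty}n^{1/2}|\Pi_K-\alpha_K|.$$

*For large $n$, the permutation test is liberal if $\nu_1<\nu_2$ and conservative if $\nu_1>\nu_2$.*

We next let the number of looks grow. Call a design *$L_0$-regular* if

$$t_k=1+(k-1)\Delta,\qquad L_0^{-1}\le t_K-1\le L_0,\qquad |b_1|\le L_0,\qquad |b_k-b_{k-1}|\le L_0\Delta.$$

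For fixed $\alpha_K>0$ and $t_K>1$, the Pocock boundary ($c_k$ constant) and the O'Brien–Fleming boundary ($b_k$ constant) are $L_0$-regular for one $L_0$ and all $K$. The permutation test spends the same levels $\alpha_k$ as the boundary $b$.

**Theorem 2.** *(i) Assume (C1) and (C2), and fix $L_0$. There is an absolute constant $c_0>0$ such that, along any sequence of $L_0$-regular designs with $K\to\infty$ and $K\le n^{c_0}$,*

$$\Pi_K-\alpha_K=O(n^{-1/2}),\qquad \Pi_K^\tau-\alpha_K=-\Big\{\frac{\lambda\rho}{\pi}+o(1)\Big\}\frac{\log K}{n^{1/2}}.$$

*Here $\rho$ stays bounded away from $0$ and $\infty$.*

*(ii) Every design with $K<\infty$ and strictly increasing $\alpha_k$ satisfies $\rho\le(2\pi)^{-1/2}$, $0\le B\le\rho\log K+1$ and $|A|\le\frac13\rho\log K+Ct_K$.*

Thus, over a bounded range of information, the leading error coefficient grows at most like $\log K$. The permutation test attains this order already in the standard designs.

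The mechanism can be described informally. A stage with a large pooled variance raises the later permutation boundary, and when $\lambda\ne0$ that variance is correlated with the stage's treatment difference. A path that first reaches the boundary at look $k$ has a mean standardized increment of about $\{2/(\pi j)\}^{1/2}$ in the $j$th stage before it. The bias is proportional to the sum of the squares of these means.

The expansion is informative only when the stages are large. The next theorem has no such restriction. It covers an analysis after every $d$ patients, trials without a final look, and arbitrarily irregular spending.

**Theorem 3.** *Assume (C1). Every design, with $K\le\infty$, satisfies*

$$\sup_j|\Pi_j^\tau-\alpha_j|\le C\,\frac{(\log n)^{11}}{n^{1/2}}.$$

*If also (C2) holds and $\nu_1\ne\nu_2$, then for each $\alpha\in(0,1/2]$ and all large multiples $n$ of $d$, some design of level $\alpha$ has error at least $c_\alpha n^{-1/2}\log n$.*

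Finally, the leading error can be removed. Let $\widehat\kappa_k$ and $\widehat\lambda_k$ be the plug-in estimates of $\kappa$ and $\lambda$ at look $k$, and define

$$S_k^\sharp=S_k-\frac{\widehat\kappa_ka_k-\widehat\lambda_k\beta_k}{N_k^{1/2}}.$$

Run the permutation test with $S_k^\sharp$ in place of $S_k$, recomputing both estimates for each permutation. Let $\Pi_j^\sharp$ be its probability of rejecting by look $j$.

**Theorem 4.** *Let $K<\infty$ and let the $\alpha_k$ be strictly increasing. If $F_1=F_2$, then $\Pi_j^\sharp=\alpha_j$ for all $j$. Under (C1) and (C2),*

$$\max_j|\Pi_j^\sharp-\alpha_j|\le C(\Gamma\log n)^{C_0}/n.$$

The constants $a_k$ and $\beta_k$ involve only looks $1,\ldots,k$. The correction therefore needs no knowledge of the later schedule. At the first look it reduces to the usual Cornish–Fisher correction, with $a_1=-(2c_1^2+1)/6$ (Hall, 1992).

## 4 Examples

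Take $p=1/2$, $F_1=N(1,1)$ and $F_2=\mathrm{Exp}(1)$. Then $\kappa=\lambda=-1$. In the setting of Theorem 2(i), the permutation test is liberal by about $\rho\log K/(\pi n^{1/2})$, while the error of the classical test remains $O(n^{-1/2})$.

With few looks the difference is small. For $K=2$,

$$\beta_2=\frac12\Big\{\frac{\phi(u)}{\Phi(u)}\Big\}^2,\qquad u=\frac{b_1-b_2/t_2}{(\Delta_2/t_2)^{1/2}}.$$

For two equal stages and Pocock's boundary at level $0.025$, this gives $B\approx0.0011$, compared with $A\approx-0.092$. The uncorrected permutation test then retains essentially all of the skewness error of the classical test.

Permutation can help in unbalanced designs. If $\nu_1=\nu_2$ and $\kappa\ne0$, it multiplies the leading error by $1-\kappa^\tau/\kappa$, whatever the looks. This factor vanishes when the variances are also equal.

## 5 Concluding remarks

Stage-wise permutation gives exactness under equal distributions. Under equal means and unequal third central moments, it introduces an error that grows logarithmically with the number of looks. Under (C1) and (C2), its worst-case error then lies between constant multiples of $n^{-1/2}\log n$ and $n^{-1/2}(\log n)^{11}$. We have not determined the exact power of the logarithm.

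Our results concern one-sided tests, planned levels and the full permutation distribution. Spending according to estimated information and heavy-tailed outcomes are not covered. We have not studied the corrected test by simulation.

# Supplementary material: the proofs

Take the common mean to be zero. Write $\phi_s$ for the $N(0,s)$ density, and $\phi$ for a standard normal density in any dimension.

## S1 Preliminaries

If a standard normal vector $Z$ is conditioned on a convex set of probability $r$, then

$$\mathrm{cov}(Z)\preceq I,\qquad |EZ|^2\le2\log(1/r).\tag{S1}$$

The first inequality is due to Brascamp and Lieb (1976). The second follows from $e^{\theta\cdot EZ}\le e^{|\theta|^2/2}/r$.

Given $W_k=b_k$, let $r_k^-$ and $r_k^+$ be the probabilities of staying below $b$ before and after look $k$. Put $f_k=\phi_{t_k}(b_k)r_k^-$, so that $w_k=f_kr_k^+$. Given $W_k=b_k$, the vector $(Z_1,\ldots,Z_k)$ is $c_k$ times a unit vector plus a standard normal vector on the orthogonal hyperplane. Hence (S1) gives

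$$0\le\beta_k\le\log(1/r_k^-),\qquad E_k\sum_{i\le k}(Z_i^2-1)\le|m_k|^2-1.\tag{S2}$$

In particular $a_k<\beta_k/3$. The formula in Section 4 gives $\beta_2>0$. This proves the last assertion of Theorem 1.

The functions $H_k(y)=\mathrm{pr}(W_i<b_i,\ i\le k;\ W_k\le y)$ satisfy

$$H_k=\min(H_{k-1}*\phi_{\Delta_k},\,1-\alpha_k),\qquad H_0=1_{[0,\infty)}.\tag{S3}$$

Ekström and Janson (2016) use this recursion for the inverse first-passage problem. It holds for any boundary $x$, with $\Psi_k(x)$ in place of $1-\alpha_k$.

In S1 and S2, $\widetilde O(u)$ denotes a quantity bounded by $C(\Gamma\log n)^{C'}u$ with $C'$ absolute.

**Lemma 1.** *(a) The quantities $b_k$ and $E_k\sum_{i\le k}Z_i^2$ are $\widetilde O(1)$. (b) If $|\Psi_j(x)-(1-\alpha_j)|\le\varepsilon\le1/(4\Gamma)$ for all $j$, then $\max_k|x_k-b_k|\le C\Gamma^{3/2}\varepsilon$.*

*Proof.* Put $H_k^-=H_{k-1}*\phi_{\Delta_k}$. Its density is log-concave by Prékopa's theorem, and after normalization it has variance at most $t_k$ by (S1). It has mass at least $1/2$ below $b_k$ and at least $1/\Gamma$ above.

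A log-concave probability density with distribution function $F$ and standard deviation $\sigma$ is at least $c\min(F,1-F)/\sigma$ (Bobkov, 1999). So the density of $H_k^-$ is at least $c\Gamma^{-3/2}$ wherever $|H_k^--(1-\alpha_k)|\le1/(2\Gamma)$. In particular $f_k\ge c\Gamma^{-3/2}$, and (S2) gives (a).

By induction in (S3), the functions $H_k$ for the boundaries $x$ and $b$ differ by at most $\varepsilon$. Thus $|H_k^-(x_k)-(1-\alpha_k)|\le2\varepsilon$, which gives (b). $\square$

## S2 Proofs of Theorems 1 and 4

We may assume that $n$ exceeds any fixed power of $\Gamma\log n$. Otherwise the remainder bounds are trivial, by Lemma 1(a).

Let $G$ be standard normal in dimension $\widetilde O(1)$, and let $Q$ be a quadratic vector field with coefficients $\widetilde O(n^{-1/2})$. On the cube with coordinates in $[-\log n,\log n]$, the map $g\mapsto g+Q(g)$ is injective and has Jacobian $1+\operatorname{div}Q+\widetilde O(n^{-1})$. A change of variables shows that

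$$G+Q(G)\ \text{ has density }\ \phi-\operatorname{div}(\phi Q)\ \text{ up to }\widetilde O(n^{-1})\text{ in total variation.}\tag{S4}$$

**Lemma 2.** *Let $G_1,\ldots,G_K$ be independent standard normal vectors of dimension at most four, with first coordinates $Z_i$. Let $P_k$ be a polynomial of degree at most two in $G_1,\ldots,G_k$, with coefficients $\widetilde O(n^{-1/2})$. Suppose that $T_k=W_k+P_k+\widetilde O(n^{-1})$ for all $k$, outside an event of probability $\widetilde O(n^{-1})$. Then:*

*(a) $\mathrm{pr}(T_k\ge b_k\text{ for some }k\le j)=\alpha_j+\sum_{k\le j}w_{jk}E_kP_k+\widetilde O(n^{-1})$, and likewise with strict inequalities.*

*(b) Any boundary $x$ at which $(T_k)$ spends the levels $\alpha_k$, with randomized ties, satisfies $x_k=b_k+E_kP_k+\widetilde O(n^{-1})$.*

*Proof.* Apply (S4) to the field whose $Z_i$-component is $(P_i-P_{i-1})/\Delta_i^{1/2}$, where $P_0=0$, and whose other components vanish. Uniformly in $x$,

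$$\mathrm{pr}(T_k<x_k,\ k\le j)=\Psi_j(x)+J_j(x)+\widetilde O(n^{-1}),\qquad J_j(x)=-\int_{\{W_k<x_k,\,k\le j\}}\operatorname{div}(\phi Q).$$

Translating the domain of integration shows that the first two derivatives of $\Psi_j$ are $\widetilde O(1)$, and that $J_j$ and its gradient are $\widetilde O(n^{-1/2})$. These bounds absorb the remainder in $T_k$ and the ties. The divergence theorem and the Markov property give $J_j(b)=-\sum_{k\le j}w_{jk}E_kP_k$. This proves (a).

In (b), we have $\Psi_j(x)+J_j(x)=1-\alpha_j+\widetilde O(n^{-1})$. Lemma 1(b) first gives $x=b+\widetilde O(n^{-1/2})$. Taylor's formula then gives

$$\Psi_j\{x-(E_kP_k)_k\}=1-\alpha_j+\widetilde O(n^{-1}).$$

Apply Lemma 1(b) again. $\square$

Fix a stage $i$, of size $M=n\Delta_i$. Let $z_j$ be its pooled observations and $I_j$ the permuted treatment indicators. We consider two vectors of stage sums:

* (a) $(\sum X,\sum Y,\sum X^2,\sum Y^2)$;
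* (b) $(\sum(I_j-p)z_j,\sum(I_j-p)z_j^2)$, conditionally on the data.

Let $\xi$ be either vector, centred and linearly standardized so that its first coordinate is a positive multiple of the stage's mean difference. In (b) we standardize by $pqM$ times the empirical covariance of $(z_j,z_j^2)$. Put $\kappa_*=\kappa$ in (a) and $\kappa_*=\kappa^\tau$ in (b).

**Lemma 3.** *In case (a), and in case (b) for data outside an event of probability $\widetilde O(n^{-1})$, the vector $\xi$ can be coupled with a standard normal $G$ so that*

$$\xi_a=G_a+\frac16\sum_{b,c}\gamma_{abc}(G_bG_c-\delta_{bc})+O(n^{-1})$$

*outside an event of probability $\widetilde O(n^{-1})$. Here $\gamma_{abc}=\widetilde O(n^{-1/2})$ and $\gamma_{111}=\kappa_*M^{-1/2}+\widetilde O(n^{-1})$.*

*Proof.* It suffices to show that the characteristic function $\chi$ of $\xi$ satisfies

$$\chi(u)=e^{-|u|^2/2}\Big(1-\frac{\mathrm i}6\sum\gamma_{abc}u_au_bu_c\Big)+\widetilde O(n^{-1})\quad(|u|\le\log n),\qquad |\chi(u)|\le n^{-20}\quad(\log n\le|u|\le n^2).\tag{S5}$$

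Indeed, add independent Gaussian noise of scale $n^{-3/2}$ and invert the Fourier transform. The resulting density is uniformly within $\widetilde O(n^{-1})$ of the one-term Edgeworth density. The latter has negligible mass outside the ball of radius $\log n$, so the same bound holds in total variation. The Edgeworth density equals $\phi-\operatorname{div}(\phi Q)$ for the quadratic field in the statement. Now use (S4).

In case (a), (C2) implies Cramér's condition for $(X,X^2)$ and $(Y,Y^2)$. Then (S5) is the standard estimate for sums of independent vectors, with $\gamma$ the third cumulants (Hall, 1992, Chapter 2).

In case (b), write $\xi=M^{-1/2}\sum(I_j-p)y_j$, where $\sum y_j=0$ and $M^{-1}\sum y_jy_j^{\mathrm T}=I/(pq)$. Outside an event of probability $\widetilde O(n^{-1})$, the following hold:

* $\max|z_j|\le C\log n$;
* the empirical moments up to order six are within $\widetilde O(n^{-1/2})$ of those of $pF_1+qF_2$;
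* $1-|M^{-1}\sum e^{\mathrm iw\cdot y_j}|\ge c\min(|w|^2,1)$ for $|w|\le n^2$.

The last bound follows from Taylor's formula for small $w$. For other $w$ it follows from Cramér's condition and Hoeffding's inequality on a grid of polynomial size.

The formula of Erdős and Rényi (1959) gives $\chi(u)=J(u)/J(0)$, where

$$J(u)=\int_{-\pi}^{\pi}\prod_j\psi(\theta+M^{-1/2}u\cdot y_j)\,d\theta,\qquad \psi(x)=pe^{\mathrm iqx}+qe^{-\mathrm ipx}.$$

We have $J(0)\ge cM^{-1/2}$ and $|\psi(x)|\le e^{-pq(1-\cos x)}$. This proves the second part of (S5). It also shows that, for $|u|\le\log n$, only $|s|\le(\log n)^4$ matters, where $s=M^{1/2}\theta$. There the logarithm of the product is

$$-\frac{pqs^2+|u|^2}2-\frac{\mathrm i\,pq(q-p)}{6M^{3/2}}\sum_j(s+u\cdot y_j)^3+\widetilde O(n^{-1}).$$

The term in $s^2$ of the cubic sum vanishes, and the terms odd in $s$ integrate to zero. This gives (S5) with $\gamma_{abc}=pq(q-p)M^{-3/2}\sum_jy_{ja}y_{jb}y_{jc}$. $\square$

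*Proof of Theorem 1.* Apply Lemma 3 independently to each stage. Let $Q_i$ be the quadratic term in the first coordinate for stage $i$. All expansions below hold up to $\widetilde O(n^{-1})$, outside events of probability $\widetilde O(n^{-1})$.

*The observed statistic.* We have $\widehat v_k/v=1+n^{-1/2}\ell_k$ with $\ell_k$ linear in $G$. The identities $\mathrm{cov}(X^2,X)=\nu_1$ and $\mathrm{cov}(Y^2,Y)=\nu_2$ give $E(\ell_k\mid Z)=\kappa W_k/t_k$. Therefore

$$t_k^{1/2}S_k=W_k+P_k,\qquad P_k=\sum_{i\le k}\Delta_i^{1/2}Q_i-\frac{W_k\ell_k}{2n^{1/2}},\qquad E_kP_k=\frac{\kappa a_k}{n^{1/2}}.\tag{S6}$$

Lemma 2(a) gives the expansion of $\Pi_j$.

*The permutation boundary.* Condition on the data. Let $\varepsilon_i$ be the average of $z_j^2/\sigma_0^2-1$ over stage $i$, and put $v_0=\sigma_0^2/(pq)$. The stage contributes $\Delta_i^{1/2}(1+\varepsilon_i/2)(Z_i+Q_i)$ to $N_k(\bar X_k^\tau-\bar Y_k^\tau)/(nv_0)^{1/2}$. Moreover,

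$$\frac{\widehat v_k^\tau}{v_0}=1+\sum_{i\le k}\frac{\Delta_i\varepsilon_i}{t_k}+\frac{p^{-2}-q^{-2}}{v_0N_k}\sum_{j\le N_k}(I_j-p)z_j^2.$$

The last term is $n^{-1/2}\ell_k^\tau$, where $\ell_k^\tau$ is linear in $G$ and $E(\ell_k^\tau\mid Z)=\kappa^\tau W_k/t_k$. So $t_k^{1/2}S_k^\tau$ has the form (S6), with $\kappa^\tau$ in place of $\kappa$, plus

$$\frac12\sum_{i\le k}\varepsilon_i\big(\Delta_i^{1/2}Z_i-\Delta_iW_k/t_k\big).$$

Lemma 2(b) gives

$$t_k^{1/2}c_k^\tau=b_k+\frac{\kappa^\tau a_k}{n^{1/2}}+\frac12\sum_{i\le k}\varepsilon_i\big(\Delta_i^{1/2}m_{ki}-\Delta_ib_k/t_k\big).\tag{S7}$$

*The permutation test.* Now regard the data as random. In the coupling used for (S6), $\varepsilon_i$ is linear in $G_i$ and $E(\varepsilon_i\mid Z)=\lambda Z_i/(n\Delta_i)^{1/2}$. Since $\sum_i\Delta_i^{1/2}m_{ki}=b_k$, the last term of (S7) has $E_k$-expectation $\lambda\beta_k/n^{1/2}$. Apply Lemma 2(a) to $T_k=t_k^{1/2}(S_k-c_k^\tau)+b_k$. $\square$

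*Proof of Theorem 4.* Exactness follows by conditioning on the unordered observations of each stage.

Up to $\widetilde O(n^{-1/2})$, the pair $(\widehat\kappa_k,\widehat\lambda_k)$ equals $(\kappa,\lambda)$ on the observed data. On the permuted data it equals $(\kappa^\tau,0)$, because both arms then have the moments of $pF_1+qF_2$. Both statements hold outside events of probability $\widetilde O(n^{-1})$.

The correction therefore removes $\kappa^\tau a_k/n^{1/2}$ from (S7) and changes $E_kP_k$ in (S6) to $\lambda\beta_k/n^{1/2}$. This cancels the expectation of the last term of (S7). Apply Lemma 2(a). $\square$

## S3 Proof of Theorem 2

*Part (ii).* Let $Y=\min_k\{b_k-(W_k-W_1)\}$, attained at $k=J$. Integrating out $Z_1$ gives $w_k=E\{\phi(Y);J=k\}$. Hence $\rho=E\phi(Y)\le(2\pi)^{-1/2}$. Since $w_k\le r_k^\pm$, (S2) and Jensen's inequality give

$$B\le\sum_kw_k\log(1/w_k)\le\rho\log K+1.$$

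As $A\le B/3$, it remains to bound $A$ from below. Let $E^k$ condition on $W_k=b_k$ and on staying below $b$ at all other looks. By (S1), $E^k\sum_{i>k}(Z_i^2-1)\le2\log(1/w_k)$. Gaussian integration by parts in $Z_2,\ldots,Z_K$ gives

$$\sum_kw_kE^k\sum_{i\le K}(Z_i^2-1)=E\{\phi(Y)(Y^2-1)\}-E\{\phi'(Y)(W_J-W_1)\}=O(t_K^{1/2}).$$

Also $\sum_kw_kc_k^2\le E\{\phi(Y)(Y+W_J-W_1)^2\}\le Ct_K$. Combining these bounds proves (ii).

*Part (i).* Constants may now depend on $L_0$. We show that $\Gamma\le CK^{3/2}$, $A=O(1)$ and $B\sim\rho\log K/\pi$. Theorem 1 then gives the result with $c_0=1/(4C_0)$. Since $Y$ is tight, $\rho\ge c$.

*Step 1: random walk estimates.* Let $R_j$ be a standard Gaussian random walk. For $r\ge1$ and $0\le u\le Cr^{-1/2}$,

$$\mathrm{pr}(R_j>-uj,\ j\le r)\le C'r^{-1/2},\qquad \mathrm{pr}(R_j>uj,\ j\le r;\ R_r\le C'r^{1/2})\ge cr^{-1/2}.\tag{S8}$$

The first probabilities decrease in $r$ and have generating function $\exp\{\sum_js^j\Phi(uj^{1/2})/j\}$ (Feller, 1971, XII.7). Taking $s=r/(r+1)$ gives the first bound.

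For $u=0$, staying positive has probability $\binom{2r}r4^{-r}$. On that event $R_r$ has bounded unnormalized mean, by optional stopping and the bounded mean overshoot. This gives the second bound for $u=0$, and a change of drift extends it to the stated $u$.

*Step 2: the coefficient $A$.* Fix $k\ge2$ and put

$$r=k-1,\qquad R_j=Z_k+\cdots+Z_{k-j+1},\qquad g_j=(b_k-b_{k-j})/\Delta^{1/2}.$$

Then $|g_j|\le Cj/K^{1/2}$. For the boundary $\theta b$, the quantity $f_k$ becomes

$$f_k(\theta)=E\{\phi(\theta b_k-\Delta^{1/2}R_r);\ R_j>\theta g_j,\ j\le r\}.$$

By (S8), $f_k(\theta)\asymp k^{-1/2}$ uniformly for $0\le\theta\le2$. The same estimates give

$$E_k|Z_1|\le C,\qquad w_k\le C\{k(K-k+1)\}^{-1/2}.$$

They also apply when $b_k$ is raised by at most $\Delta$. Hence $\alpha_k-\alpha_{k-1}\ge cK^{-3/2}$, and $\Gamma\le CK^{3/2}$.

The function $f_k(\theta)$ is log-concave by Prékopa's theorem, so its logarithmic derivative at $\theta=1$ is bounded. The substitution $z\mapsto\theta z$ shows that this derivative equals $k-1-E_k\sum_{i\le k}Z_i^2$. Thus $a_k=O(1)$ uniformly in $k$, and $A=O(1)$.

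*Step 3: excursion means.* A Gaussian bridge conditioned to stay above a barrier is stochastically increasing in the barrier and in its endpoint (Karlin and Rinott, 1980). Let $e(j,r)$ be the mean at step $j$ of a bridge from $0$ to $0$ of length $r$, conditioned to be positive in between. Put $\theta_0=2(2/\pi)^{1/2}$. We claim that

$$e(j,r)\le Cj^{1/2},\qquad e(j,r)/j^{1/2}\to\theta_0\quad\text{as }j\to\infty\text{ and }r/j\to\infty.\tag{S9}$$

The conditioned bridge is obtained by rotating an unconditioned bridge cyclically at its minimum. Realize the latter as a sampled Brownian bridge, and apply the theorem of Vervaat (1979). The standard Brownian excursion has mean $\theta_0\{u(1-u)\}^{1/2}$ at time $u$. Hence $e(j,r)\le Cr^{1/2}$, and $e(j,hj)/j^{1/2}\to\theta_0(1-1/h)^{1/2}$ for each integer $h\ge2$.

For $hj<r$, condition on the value at step $hj$ and subtract a linear function. Monotonicity gives

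$$e(j,hj)\le e(j,r)\le e(j,hj)+e(hj,r)/h.$$

Taking $h=4$ and iterating proves the first part of (S9). Letting $h\to\infty$ proves the second.

*Step 4: the coefficient $B$.* Fix $\epsilon\in(0,1/2)$ and let $k\ge\epsilon K$. Since $\Delta^{1/2}|R_r|\le|b_k|+|Z_1|$, we have $E_k|R_r|\le C_\epsilon r^{1/2}$.

Given $R_r$, the path $R_j-jR_r/r$ is a bridge conditioned above a barrier lying between $-uj$ and $uj$, where $u=CK^{-1/2}+|R_r|/r$. Monotonicity gives

$$|E_kR_j-e(j,r)|\le C_\epsilon j/r^{1/2}.\tag{S10}$$

Let $u_j=E_k(R_j-R_{j-1})=m_{k,k-j+1}$. Integration by parts in the variable $R_j\in(g_j,\infty)$ gives $u_{j+1}\le u_j$ for $j<r$. For $j=r$ it gives $u_r\ge\Delta^{1/2}E_kZ_1\ge-Cr^{-1/2}$.

Together with (S9) and (S10), this monotonicity yields $|u_j|\le C_\epsilon j^{-1/2}$. Taking difference quotients of the concave sequence $E_kR_j$ also yields $j^{1/2}u_j\to\theta_0/2$ as $j\to\infty$ and $r/j\to\infty$. Therefore, uniformly for $k\ge\epsilon K$,

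$$|m_k|^2=\{2/\pi+o(1)\}\log K.$$

The looks $k<\epsilon K$ have total weight at most $C\epsilon^{1/2}$, and they satisfy $\beta_k\le C\log K$ by (S2). Letting $K\to\infty$ and then $\epsilon\to0$ gives $B\sim\rho\log K/\pi$. $\square$

## S4 Proof of Theorem 3

In this section time is counted in patients, so $H_k$ and $b_k$ refer to Brownian motion observed at the times $N_k$. Define

$$\mathcal T_iU=\min(U*\phi_{N_i-N_{i-1}},1-\alpha_i),\qquad \mathcal T_{a,b}=\mathcal T_b\cdots\mathcal T_{a+1}.$$

Write $U\approx_{D,\varepsilon}U'$ if $U(y-D)-\varepsilon\le U'(y)\le U(y+D)+\varepsilon$ for all $y$. The operators $\mathcal T_{a,b}$ preserve order and preserve this relation. They also satisfy

$$|\mathcal T_{a,b}U-\mathcal T_{a,b}U'|\le|U-U'|*\phi_{N_b-N_a}.\tag{S11}$$

The first lemma says that later spending turns an integrated error in the upper tail into a small translation.

**Lemma 4.** *Let $U_0,U_1$ be sub-distribution functions of mass $1-\alpha_l$ that agree on $(-\infty,y_0)$ and give mass at most $m'$ to $[y_0,\infty)$. Suppose that $\alpha_k-\alpha_l\ge m'+m$ with $m>0$. Then $\mathcal T_{l,k}U_0\approx_{D,0}\mathcal T_{l,k}U_1$, where $D=\|U_1-U_0\|_{L^1}/m$.*

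*Proof.* Put $U_\theta=(1-\theta)U_0+\theta U_1$ and $u(\theta,x)=\mathcal T_{l,k}U_\theta(x)$. This is the distribution function of the survivors when Brownian motion starts from $dU_\theta$ and is killed at some boundary. For a start at $y$, let $g(y,x)$ be the density of surviving and ending at $x$, and let $h(y)$ be the probability of being killed.

The function $u$ is Lipschitz. Differentiating the recursion gives, almost everywhere,

$$\partial_\theta u=\int(U_1-U_0)(y)\,g(y,x)\,dy,\qquad \partial_xu=\int g(y,x)\,dU_\theta(y).$$

Take independent Brownian motions from $y>y'$. If the upper one survives and the lower one is killed, they must meet. The path that follows the lower one until their first meeting, and the upper one afterwards, is a Brownian motion from $y'$. On this event it survives and has the same endpoint as the upper one. Hence $g(y,x)h(y')\le g(y',x)$. This is the path-switching idea of Karlin and McGregor (1959).

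Since $\int_{y'<y_0}h\,dU_\theta\ge m$, we obtain $g(y,x)\le\partial_xu/m$ for $y\ge y_0$. Thus $|\partial_\theta u|\le D\,\partial_xu$, which proves the lemma. $\square$

**Lemma 5.** *Fix $k$, $L\ge\max(2,\log N_k)$ and $\delta\ge1$, and put $\eta=e^{-L}$. Let $V_0=0,V_1,\ldots,V_k$ be adapted to a filtration $(\mathcal F_i)$, with $V_i-V_{i-1}$ independent of $\mathcal F_{i-1}$. Let $\vartheta$ be a stopping time with $\mathrm{pr}(\vartheta\le i)=\alpha_i$. Suppose there are a Brownian motion $\mathbb B$ and constants $x_i\in(-\infty,\infty]$ such that, outside an event of probability $\eta$, for all $i\le k$,*

$$|V_i-\mathbb B(N_i)|\le\delta,\qquad \vartheta>i\Rightarrow V_i\le x_i+\delta,\qquad \vartheta=i\Rightarrow V_i\ge x_i-\delta.$$

*Put $\widetilde H_i(y)=\mathrm{pr}(\vartheta>i,\ V_i\le y)$. Then $\widetilde H_k\approx_{C\delta L^6,\,CL^4\eta}H_k$, with $C$ absolute.*

*Proof.* The coupling can be restarted at any look $a$. Indeed, the increments after $a$ are independent of $\mathcal F_a$. So, on an enlarged space, there is a Brownian motion $\mathbb B^a$ independent of $\mathcal F_a$ such that

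$$V_i'=V_a+\mathbb B^a(N_i-N_a)$$

is within $2\delta$ of $V_i$ for $a\le i\le k$, outside an event of probability $\eta$.

For $a<b$, write $H=\mathcal T_{a,b}\widetilde H_a$, $\omega=\delta+\{(N_b-N_a)L\}^{1/2}$ and $x_i^*=\min_{a<u\le i}x_u$. Outside an event of probability $C\eta$, we also have $|V_i'-V_a|\le2\omega$ for $a\le i\le b$. Pathwise statements below are understood outside such events.

We use the following elementary bound. If $s\le s'\le2s$ and $|u-u'|\le C(s/L)^{1/2}$, then

$$\phi_s(u)\le C'\{\phi_{s'}(u')+\eta s^{-1/2}\}.\tag{S12}$$

It follows by separating the cases $u^2\le2Ls$ and $u^2>2Ls$.

*Step 1: crude comparison.* We claim that

$$\widetilde H_b\approx_{C\delta,C\eta}H\quad\text{if }b=a+1,\qquad \widetilde H_b\approx_{C\omega,C\eta}H\quad\text{in general.}\tag{S13}$$

If $b=a+1$, survival is decided by comparing $V_b$ with $x_b$, up to $\delta$. The surviving mass is exactly $1-\alpha_b$. So $\widetilde H_b$ is $\approx_{2\delta,C\eta}$ to $\min\{\mathrm{pr}(\vartheta>a,V_b\le\cdot),1-\alpha_b\}$, and the coupling gives the first claim.

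In general, survival is decided by comparing $V_a$ with $x_b^*$, up to $C\omega$. So $\widetilde H_b\approx_{C\omega,C\eta}\min(\widetilde H_a,1-\alpha_b)$. The same relation holds for $H$, because

$$\min(\widetilde H_a,1-\alpha_b)*\phi_{N_b-N_a}\le H\le\min(\widetilde H_a*\phi_{N_b-N_a},1-\alpha_b).$$

*Step 2: a local bound.* Fix $j<l$. Let $\mathcal G_i$ be the measure $d\widetilde H_j*\phi_{N_i-N_j}$, and write $\mathcal G_i[y\pm D]$ for its mass on $[y-D,y+D]$. The coupling from look $j$ gives

$$\mathrm{pr}(\vartheta>j,\ |V_i-y|\le D)\le\mathcal G_i[y\pm(D+2\delta)]+\eta.\tag{S14}$$

We claim that

$$|\widetilde H_l-\mathcal T_{j,l}\widetilde H_j|(y)\le CL^3\{\mathcal G_l[y\pm C\delta L]+\eta\}.\tag{S15}$$

Group the looks by the position of $N_i-N_j$ in the grid $\delta^2L(1+L^{-2})^u$, $u\ge0$. This splits $(j,l]$ into $O(L^3)$ pieces $(a,b]$, each of one of three types:

1. $b=a+1$;
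2. $N_b-N_j\le\delta^2L$;
3. $s=N_a-N_j\ge\delta^2L$ and $N_b-N_a\le s/L^2$.

By telescoping and (S11), it suffices to bound $|\widetilde H_b-H|(y)$ for each piece by

$$\mathrm{err}=C\{\mathcal G_b[y\pm C\delta L]+\eta\}.$$

For types 1 and 2 this follows from (S13) and (S14).

For type 3, note that $\omega\le2(s/L)^{1/2}$. Suppose first that $x_b^*<y-C_1\omega$, with $C_1$ a large constant. All survivors end below $x_b^*+9\omega$. By (S13), both $\widetilde H_b(y)$ and $H(y)$ then equal $1-\alpha_b+O(\eta)$.

Suppose next that $x_b^*\ge y-C_1\omega$. On $\{\vartheta>a\}$, kill $V'$ at the first $i>a$ with $V_i'>x_i$. Let $1-\alpha_i'$ be its surviving mass at look $i$, and let $H'$ be the distribution function of its survivors at look $b$. Put

$$\mathcal E=\{\vartheta>a,\ V_a\le y+10\omega\},\qquad \theta=\mathrm{pr}(\mathcal E).$$

For each $i\in(a,b]$ there are two cases.

* If $x_i^*>y+20\omega$, all paths in $\mathcal E$ survive look $i$ under both rules.
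* Otherwise $|x_i^*-y|\le C\omega$. The two rules can then disagree about survival to look $i$ only if $V_a$ is within $3\delta$ of $\min_{a<u\le i}\{x_u-\mathbb B^a(N_u-N_a)\}$. This minimum is independent of $\mathcal F_a$ and lies within $C\omega$ of $y$. By (S14) and (S12), the disagreement has probability at most $\mathrm{err}$.

In both cases,

$$|\min(1-\alpha_i,\theta)-\min(1-\alpha_i',\theta)|\le\mathrm{err}.$$

Now $H$ and $H'$ arise from $\widetilde H_a$ by the same recursion, with the levels $\alpha_i$ and $\alpha_i'$ respectively. By (S11), replacing $\widetilde H_a$ by $\min(\widetilde H_a,\theta)$ changes their values at $y$ by at most $\eta$. After this replacement, the upper bounds $1-\alpha_i$ and $1-\alpha_i'$ may be capped at $\theta$. Hence $|H(y)-H'(y)|\le\mathrm{err}$.

Finally, paths ending below $y+2\delta$ belong to $\mathcal E$. The two cases with $i=b$, together with (S14), give $|\widetilde H_b(y)-H'(y)|\le\mathrm{err}$. This proves (S15).

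*Step 3: one block.* Let $m=\alpha_l-\alpha_j$, and let $C_2$ be a large absolute constant. Suppose that $l=j+1$, or $m\le\eta$, or $C_2m\le\alpha_k-\alpha_l$. We claim that

$$\mathcal T_{l,k}\widetilde H_l\approx_{C\delta L^5,\,CL^3\eta}\mathcal T_{j,k}\widetilde H_j.\tag{S16}$$

Put $H=\mathcal T_{j,l}\widetilde H_j$, $s=N_l-N_j$ and $D=C_3\delta L^4$. If $l=j+1$ or $s\le D^2L$, then (S13) suffices. Otherwise $D\le(s/L)^{1/2}$. For $C_3$ large, (S15) and (S12) give

$$|\widetilde H_l-H|(y)\le\tfrac12\min\{\mathcal G_l(y,y+D],\ \mathcal G_l(y-D,y]\}+\varepsilon,\qquad \varepsilon=CL^3\eta.$$

Write $\mathcal G_l=dH+\mathcal R$. Here $\mathcal R$ is the endpoint distribution of the Gaussian paths killed in the block, and it has mass $m$. If $m\le\eta$, (S16) follows at once.

Let $m>\eta$. A Gaussian path conditioned on its endpoint is stochastically increasing in that endpoint, so $d\mathcal R/d\mathcal G_l$ is non-decreasing. Let $y_0$ be the point at which it crosses $1/2$, and let $\mathcal R'$ be the restriction of $\mathcal R$ to $[y_0,\infty)$. Then $\mathcal G_l\le2\,dH+\mathcal R'$, and $dH$ has mass at most $m$ above $y_0$. Therefore

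$$H(y-D)-\mathcal R'(y-D,y]-\varepsilon\le\widetilde H_l(y)\le H(y+D)+\mathcal R'(y,y+D]+\varepsilon.$$

If $y_0=\infty$, we are done. Otherwise apply Lemma 4 twice.

* For the upper bound, take $U_0=H(\cdot+D)$ and $U_1=\max(U_0,\widetilde H_l-\varepsilon)$. They agree below $y_0-D$, and the remaining mass is at most $m$.
* For the lower bound, take $U_0=H(\cdot-D)$ and $U_1=\min(U_0,\widetilde H_l+\varepsilon)$. They agree below $y_0$. The remaining mass is at most $m+\mathcal G_l[y_0-D,y_0]$. By (S12), this is at most $C_4m$ with $C_4$ absolute.

In both cases $\|U_1-U_0\|_{L^1}\le Dm$. With $C_2=C_4+1$, Lemma 4 adds a translation of at most $D$. This proves (S16).

*Step 4: summing the blocks.* Group the looks $i\le k$ by the position of $\alpha_k-\alpha_i$ in the grid $\eta(1+1/C_2)^u$, $u\ge0$. This splits $(0,k]$ into $O(L)$ blocks, each covered by Step 3. Chaining (S16) from $\mathcal T_{0,k}\widetilde H_0=H_k$ to $\widetilde H_k$ proves the lemma. $\square$

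We now verify the hypotheses of Lemma 5 for the permutation process. We may assume that $n$ is large. Put

$$V_i=\sum_{j\le N_i}\frac{(I_j-p)z_j}{\sigma_0(pq)^{1/2}}.$$

**Lemma 6.** *Assume (C1). Fix $k$, and put $N=N_k$ and $L=2\log N$. There is a Brownian motion $\mathbb B$, independent of the data, such that the following hold for all $i\le k$, outside an event of unconditional probability $N^{-4}$:*

* *$|V_i-\mathbb B(N_i)|\le CL^5$;*
* *$|N_i^{1/2}S_i^\tau-V_i|\le CL^5$ if $N_i\ge C'L^6$;*
* *$|V_i|\le CL^5$ if $N_i<C'L^6$.*

*Proof.* Generate the permutation in two steps. First order each stage at random and cut it into groups of $d$. Then assign $pd$ members of each group to treatment, uniformly and independently.

Given the data and the ordering, the contributions of the groups to $V$ are independent and centred. Their variances are $v_u=ds_u^2/\sigma_0^2$, where $s_u^2$ is the sample variance of group $u$. With probability $1-N^{-6}$ we have $\max|z_j|\le CL$, and then the contributions are bounded by $CL$.

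Given the original arm of each position, the groups are independent. Because the means agree, $Es_u^2$ is the average variance of the members of group $u$. The number of treatment observations in an interval of positions differs from its expectation by at most two centred hypergeometric variables. Truncation and the inequalities of Hoeffding (1963) therefore give, with probability $1-N^{-6}$,

$$\Big|\sum_{u\in\mathcal I}v_u-d|\mathcal I|\Big|\le CL^3|\mathcal I|^{1/2}\quad\text{for all intervals }\mathcal I.\tag{S17}$$

We use the following theorem of Sakhanenko (1984). Suppose that independent centred variables satisfy $hE|\xi_u|^3e^{h|\xi_u|}\le E\xi_u^2$. Then they can be coupled with independent centred normal variables of the same variances so that the maximal difference $\Xi$ of the partial sums satisfies

$$Ee^{ch\Xi}\le1+h\Big(\sum E\xi_u^2\Big)^{1/2},$$

with $c$ absolute. Taking $h=c/L$ couples $V$ with a Gaussian walk of step variances $v_u$. The error is at most $CL^2$ with probability $1-N^{-6}$.

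Next construct this Gaussian walk and a walk of step variance $d$ from the same standard normal variables. Generate the endpoint first, and then bisect index intervals successively. On an interval of length $\ell$, (S17) shows that the interpolation weights of the two walks differ by at most $CL^3\ell^{-1/2}$. Their conditional standard deviations differ by at most $CL^3$.

With probability $1-N^{-6}$, all the normal variables are at most $CL^{1/2}$ in absolute value, and all increments of the second walk over $\ell$ steps are at most $C(\ell L)^{1/2}$. Each of the $O(L)$ levels thus adds at most $CL^{7/2}$ to the error. The conditional law of the second walk does not depend on the data or the ordering. Extending it to a Brownian motion gives the first assertion.

Finally, $N_i^{1/2}S_i^\tau=V_i(\widehat v_i^\tau/v_0)^{-1/2}$. With probability $1-N^{-5}$, for all $i\le k$,

$$|V_i|\le C(N_iL)^{1/2}+CL^5,\qquad |\widehat v_i^\tau/v_0-1|\le CL^3N_i^{-1/2}.$$

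The first bound follows from the coupling and the second from Hoeffding's inequality. They imply the remaining assertions. $\square$

*Proof of Theorem 3.* Fix $k$. By Markov's inequality, outside a set of data of probability $N_k^{-2}$, the exceptional event of Lemma 6 has conditional probability at most $\eta=N_k^{-2}$.

For such data, Lemma 5 applies to the permuted stopping rule with $\delta=CL^5$. We take $x_i=N_i^{1/2}c_i^\tau$ if $N_i\ge C'L^6$, and $x_i=0$ otherwise. Apply the lemma at look $k-1$ and add one step of the coupling. Given the data, the sub-distribution function of $N_k^{1/2}S_k^\tau$ on the paths reaching look $k$ is then $\approx_{D_k,\varepsilon_k}$ to

$$H_k^-=H_{k-1}*\phi_{N_k-N_{k-1}},\qquad\text{where}\quad D_k=C(\log N_k)^{11},\quad \varepsilon_k=C(\log N_k)^4N_k^{-2}.$$

Define $b_k^\pm$ by $H_k^-(b_k^\pm)=1-\alpha_k\pm\varepsilon_k$, with $b_k^+=\infty$ if there is no solution. It follows that

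$$b_k^--D_k\le N_k^{1/2}c_k^\tau\le b_k^++D_k.\tag{S18}$$

By a union bound, (S18) holds for all $k$ simultaneously with probability $1-O(n^{-1})$.

The observed mean differences come from partial sums of independent, identically distributed group contrasts with an exponential moment. By Komlós, Major and Tusnády (1976), there is one Brownian motion $\mathbb W$ such that, for every $N$, the standardized sums up to $N$ are within $C\log N$ of $\mathbb W$ outside an event of probability $N^{-2}$. Studentizing as in Lemma 6 gives

$$|N_k^{1/2}S_k-\mathbb W(N_k)|\le D_k\quad\text{for all }k,$$

with probability $1-O(n^{-1})$. No independence between $\mathbb W$ and the critical values is needed, because the bounds in (S18) are non-random. Hence

$$\mathrm{pr}\{\exists k\le j:\mathbb W(N_k)>b_k^++2D_k\}-\frac Cn\le\Pi_j^\tau\le\mathrm{pr}\{\exists k\le j:\mathbb W(N_k)\ge b_k^--2D_k\}+\frac Cn.$$

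Let $g(t)=2C(\log t)^{11}$ for $t\ge n$, and extend $g$ linearly to $g(0)=0$, so that $g(N_k)=2D_k$. Then $\int_0^\infty g'(t)^2dt\le C(\log n)^{22}/n$. By the Cameron–Martin formula and Pinsker's inequality, deleting the shifts $2D_k$ changes either probability by at most $C(\log n)^{11}n^{-1/2}$.

The probability of surviving the boundary $b$ up to look $k-1$ and then lying between $b_k$ and $b_k^\pm$ is at most $\varepsilon_k$. So replacing $b^\pm$ by $b$ costs at most $\sum_k\varepsilon_k\le C(\log n)^4/n$. The probability of crossing $b$ by look $j$ is $\alpha_j$, which proves the upper bound.

For the lower bound, take $K=\lfloor n^{c_0}\rfloor$, stages of size $d\lceil n/(Kd)\rceil$ after the first look, and the O'Brien–Fleming boundary of level $\alpha$. Apply Theorem 2(i). $\square$
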